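\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\kT}{\mathfrak{T}}

\title[Stopping games by one backward induction]{Non-zero-sum stopping games in discrete time by one backward induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Zhou's two existence theorems for two-player non-zero-sum stopping games in discrete time with a finite horizon. In these games play goes on until both players have stopped, and the later player may react to the earlier one. For integrable payoffs, there is a Nash equilibrium in mixed strategies when moves are simultaneous, and one in pure strategies when player 1 moves first at each date. We view each game as a finite tree with random payoffs at its leaves, and obtain both theorems from a single backward induction. No result on optimal stopping, Dynkin games or fixed points is used.
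\end{abstract}

\maketitle

\section{Introduction}

A Dynkin game is over as soon as one of the players stops; see \cite{Dynkin,Neveu,Ferenstein,SS}. Bayraktar and Zhou \cite{BZ} studied a zero-sum game that lasts until both have stopped, and in which the remaining player may revise her decision. Zhou treated the non-zero-sum version in continuous time \cite{Zc} and in discrete time \cite{Z}.

This paper concerns the two theorems of \cite{Z}. There are finitely many dates $0,\dots,T$, and player $i\in\{1,2\}$ maximizes
$$\E[U^i(S^1,S^2)],$$
where $S^1$ and $S^2$ are the dates at which the two players actually stop. We assume only that each $U^i(s,t)$ is integrable.

The first theorem deals with simultaneous moves and gives a Nash equilibrium in mixed strategies. In \cite{Z} it is deduced from Ferenstein's existence theorem for randomized Dynkin games \cite{Ferenstein}. The second theorem, which takes up most of \cite{Z}, gives a Nash equilibrium in pure strategies when player 1 moves first at each date. Its proof there is built on the saddle points of auxiliary zero-sum games.

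Our proof starts from the observation that, whatever the probability space, the players' own decisions form a finite tree. We keep chance out of this tree and put random variables on its leaves. Backward induction, with payoffs compared through conditional expectations, then proves both theorems. The phases before and after the first stop are handled by the same step.

The tools are classical. Backward induction on a finite tree goes back to Zermelo and Kuhn \cite{Kuhn}, and its use with conditional expectations is the basis of optimal stopping \cite{Snell,Neveu}. Recursions on $2\times2$ games are standard for stopping games; see Ramsey \cite{Ramsey} and the survey \cite{NS}. Far more general dynamic games are treated with heavier tools in \cite{HS}. The passage from stopping probabilities to randomized stopping times is also well known \cite{Kuhn,STV}. What we add is the arrangement of these ideas into one short argument for the games of \cite{Z}. None of the cited results is needed in the proofs.

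Section 2 contains the induction and applies it to simultaneous moves. Section 3 applies it to the game in which player 1 moves first. Section 4 compares the argument with the earlier ones.

\section{Games with simultaneous moves}

We first describe the game and state the existence result, Theorem \ref{t1}. The induction is carried out in Section 2.1, and the theorem is deduced in Section 2.2.

Fix an integer $T\geq1$ and any filtered probability space $(\Omega,\cF,(\cF_t)_{t=0,\dots,T},\PP)$. Write $[t]:=\{t,\dots,T\}$, so that $[T]=\{T\}$. Let $\cT_t$ be the set of stopping times with values in $[t]$. We write $\E_t$ for $\E[\,\cdot\,|\cF_t]$, and always take real-valued $\cF_t$-measurable versions. The minimum of an empty set of dates is $T$. For $s,t\in[0]$, let $U(s,t)=(U^1(s,t),U^2(s,t))$ be an integrable random vector.

\begin{definition}
A \emph{pure strategy of type A} is a pair $\rho=(\rho_0,\rho_1)$ with $\rho_0\in\cT_0$ and $\rho_1(s)\in\cT_{(s+1)\wedge T}$ for every $s\in[0]$. In a \emph{mixed strategy of type A}, $\rho_0$ is replaced by a jointly measurable map $\alpha:[0,1]\times\Omega\to[0]$ such that $\alpha(p)\in\cT_0$ for every $p$. The two sets of strategies are denoted by $\kT^a$ and $\kT^{ar}$, and we regard the first as a subset of the second.
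\end{definition}

Thus a player intends to stop at $\rho_0$, and switches to $\rho_1(s)$ if her opponent stops before her, at date $s$. For $\rho=(\alpha,\rho_1)$ and $\tau=(\beta,\tau_1)$ in $\kT^{ar}$, the payoff vector $u=(u^1,u^2)$ is
\begin{equation}\label{u}
\begin{split}
u(\rho,\tau):=\int_{[0,1]^2}\E\big[&U(\alpha,\alpha)1_{\{\alpha=\beta\}}+U(\alpha,\tau_1(\alpha))1_{\{\alpha<\beta\}}\\
&+U(\rho_1(\beta),\beta)1_{\{\alpha>\beta\}}\big]\,dp\,dq,
\end{split}
\end{equation}
where $\alpha=\alpha(p)$ and $\beta=\beta(q)$. The following is \cite[Theorem 2.5]{Z}, under weaker assumptions.

\begin{theorem}\label{t1}
There are $\rho^*,\tau^*\in\kT^{ar}$ such that, for all $\rho,\tau\in\kT^{ar}$,
$$u^1(\rho,\tau^*)\leq u^1(\rho^*,\tau^*)\quad\text{and}\quad u^2(\rho^*,\tau)\leq u^2(\rho^*,\tau^*).$$
\end{theorem}

\subsection{Trees with random leaves}
Consider a finite rooted tree with the following data.
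\begin{itemize}
\item Each leaf $\ell$ carries an integrable random vector $V_\ell=(V^1_\ell,V^2_\ell)$.
\item Each inner node $h$ has a date $t(h)\in[0]$. Dates do not decrease along paths from the root.
\item At each inner node, one or both of the players move. A mover either stops or waits, and the children of the node are the two or four possible results.
\end{itemize}

\begin{definition}
A \emph{plan} $x$ of a player assigns an $\cF_{t(h)}$-measurable random variable $x_h$, her probability of stopping, to each node $h$ at which she moves. It takes values in $\{0,1\}$ if she moves alone at $h$, and in $[0,1]$ otherwise.
\end{definition}

Let $\pi_c(a,b)$ be the probability of passing from a node to its child $c$ when players 1 and 2 stop independently with probabilities $a$ and $b$. The argument of a player who does not move there is ignored. For plans $x$ of player 1 and $y$ of player 2, put $V_\ell(x,y):=V_\ell$ at the leaves and
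\begin{equation}\label{V}
V_h(x,y):=\sum_{c\text{ child of }h}\pi_c(x_h,y_h)\,V_c(x,y)
\end{equation}
at the inner nodes. This is an integrable random vector, and it involves the plans only at $h$ and below $h$.

\begin{proposition}\label{p}
There are plans $x^*,y^*$ such that, for every inner node $h$ and all plans $x,y$, almost surely
\begin{equation}\label{eq}
\begin{split}
\E_{t(h)}[V_h^1(x,y^*)]&\leq\E_{t(h)}[V_h^1(x^*,y^*)],\\
\E_{t(h)}[V_h^2(x^*,y)]&\leq\E_{t(h)}[V_h^2(x^*,y^*)].
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
We work from the leaves to the root. Suppose that $x^*,y^*$ have been chosen, and satisfy \eqref{eq}, at all inner nodes below $h$. Put $t=t(h)$ and
$$g(a,b):=\sum_c\pi_c(a,b)\,\E_t[V_c(x^*,y^*)].$$
For each $\omega$, let $(x_h^*,y_h^*)$ be the following equilibrium of the one-shot game with payoffs $g=(g^1,g^2)$.

\emph{One mover.} She stops if this gives her at least as much as waiting, and otherwise she waits.

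\emph{Two movers.} If some point of $\{0,1\}^2$ is an equilibrium, take the lexicographically first one. If none is, then neither player has an action that is optimal against both actions of the other, since such an action and a pure best reply to it would form an equilibrium. Hence each of the affine functions $b\mapsto g^1(1,b)-g^1(0,b)$ and $a\mapsto g^2(a,1)-g^2(a,0)$ has strictly opposite signs at $0$ and $1$. Let $y_h^*$ and $x_h^*$ be their respective zeros. Both players are then indifferent, so this is an equilibrium.

In both cases the choice is obtained from the vectors $\E_t[V_c(x^*,y^*)]$ by finitely many comparisons and arithmetic operations, so it is $\cF_t$-measurable.

Now let $x$ be any plan. Every child $c$ of $h$ satisfies $\E_t[V^1_c(x,y^*)]\leq\E_t[V^1_c(x^*,y^*)]$. This is trivial if $c$ is a leaf, and otherwise it follows from \eqref{eq} at $c$ and the tower property. The weights in \eqref{V} are nonnegative and $\cF_t$-measurable, so
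\begin{align*}
\E_t[V_h^1(x,y^*)]&=\sum_c\pi_c(x_h,y_h^*)\,\E_t[V_c^1(x,y^*)]\\
&\leq g^1(x_h,y_h^*)\leq g^1(x_h^*,y_h^*)=\E_t[V_h^1(x^*,y^*)].
\end{align*}
The same computation applies to player 2.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
A node is a pair $(I,J)$, where $I$ and $J$ are the sets of stopping dates still possible for players 1 and 2. The root is $o=([0],[0])$. A mover at date $t$ holds the set $[t]$, and she replaces it by $\{t\}$ if she stops and by $[t+1]$ if she waits. The leaves are the pairs $(\{s\},\{t\})$, and they carry $U(s,t)$. The inner nodes of date $t<T$ are these:
\begin{center}
\begin{tabular}{l|l}
node & who moves\\ \hline
$([t],[t])$ & both players\\
$([t],\{s\})$, \ $s<t$ & player 1\\
$(\{s\},[t])$, \ $s<t$ & player 2
\end{tabular}
\end{center}

Given a plan $x$, put $a_t:=x_{([t],[t])}$ for $t<T$ and $a_T:=1$, and define $\rho^x=(\alpha,\rho_1)$ by
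\begin{align*}
\alpha(p)&:=\min\Big\{t:\ \prod_{k\leq t}(1-a_k)\leq p\Big\},\\
\rho_1(s)&:=\min\{t:\ s<t<T,\ x_{([t],\{s\})}=1\}.
\end{align*}
These are first entry times of adapted processes, and $\alpha$ is jointly measurable, so $\rho^x\in\kT^{ar}$. In the same way a plan $y$ of player 2 gives $b_t$ and $\tau^y=(\beta,\tau_1)\in\kT^{ar}$. Unrolling \eqref{V}, we get
\begin{align*}
V_o(x,y)=\sum_{t=0}^T\Big(\prod_{k<t}(1-a_k)(1-b_k)\Big)\Big[&a_tb_t\,U(t,t)+a_t(1-b_t)\,U(t,\tau_1(t))\\
&+(1-a_t)b_t\,U(\rho_1(t),t)\Big].
\end{align*}
For fixed $\omega$, the set $\{p:\alpha(p)>t\}$ has length $\prod_{k\leq t}(1-a_k)$, and similarly for $\beta$. So the three weights in the $t$-th term are the areas of the sets $\{\alpha=\beta=t\}$, $\{\alpha=t<\beta\}$ and $\{\beta=t<\alpha\}$ in $[0,1]^2$. By \eqref{u} and Fubini's theorem,
$$u(\rho^x,\tau^y)=\E[V_o(x,y)].$$

Take $x^*,y^*$ from Proposition \ref{p}, and let $\rho^*:=\rho^{x^*}$ and $\tau^*:=\tau^{y^*}$. A pure strategy $\rho=(\rho_0,\rho_1)$ agrees, for all $p<1$, with $\rho^x$ for the plan
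\begin{equation}\label{ind}
x_{([t],[t])}=1_{\{\rho_0=t\}},\qquad x_{([t],\{s\})}=1_{\{\rho_1(s)=t\}}.
\end{equation}
Taking expectations in \eqref{eq} at the root therefore gives $u^1(\rho,\tau^*)\leq u^1(\rho^*,\tau^*)$. For a mixed strategy $(\alpha,\rho_1)$, apply this to $(\alpha(p),\rho_1)$ and integrate over $p$. Player 2 is treated symmetrically. \qed

\section{Games in which player 1 moves first}

Now player 2 sees the move of player 1 at each date before making her own. Theorem \ref{t2} states that randomization is then unnecessary. We keep the assumptions and notation of Section 2.

\begin{definition}
A \emph{pure strategy of type B} is a pair $\tau=(\tau_0,\tau_1)$ with $\tau_0\in\cT_0$ and $\tau_1(s)\in\cT_s$ for every $s\in[0]$. The set of these strategies is denoted by $\kT^b$.
\end{definition}

For $\rho\in\kT^a$ and $\tau\in\kT^b$, the payoff vector $w=(w^1,w^2)$ is
\begin{equation}\label{w}
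w(\rho,\tau):=\E\big[U(\rho_0,\tau_1(\rho_0))1_{\{\rho_0\leq\tau_0\}}+U(\rho_1(\tau_0),\tau_0)1_{\{\rho_0>\tau_0\}}\big].
\end{equation}
The following is \cite[Theorem 3.3]{Z}, again under weaker assumptions.

\begin{theorem}\label{t2}
There are $\rho^*\in\kT^a$ and $\tau^*\in\kT^b$ such that, for all $\rho\in\kT^a$ and $\tau\in\kT^b$,
$$w^1(\rho,\tau^*)\leq w^1(\rho^*,\tau^*)\quad\text{and}\quad w^2(\rho^*,\tau)\leq w^2(\rho^*,\tau^*).$$
\end{theorem}

\begin{proof}
Keep the root, the leaves and the meaning of a move from Section 2.2, but let player 1 move alone at $([t],[t])$. The inner nodes of date $t<T$ are now these:
\begin{center}
\begin{tabular}{l|l|l}
node & who moves & used to define\\ \hline
$([t],[t])$ & player 1 & $\rho_0$\\
$([t+1],[t])$ & player 2 & $\tau_0$\\
$([t],\{s\})$, \ $s<t$ & player 1 & $\rho_1(s)$\\
$(\{s\},[t])$, \ $s\leq t$ & player 2 & $\tau_1(s)$
\end{tabular}
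\end{center}
No node has two movers, so all plans are $\{0,1\}$-valued. Given plans $x,y$, define each stopping time in the last column as the first date $t$ at which the mover's plan equals $1$ at the node in that row, or as $T$ if there is no such date. This gives strategies $\rho^x\in\kT^a$ and $\tau^y\in\kT^b$. Every strategy arises in this way: as in \eqref{ind}, take at each node the indicator that the corresponding stopping time equals $t$.

For each $\omega$, the two plans select one path in the tree. It ends at the leaf $(\{\rho_0\},\{\tau_1(\rho_0)\})$ if $\rho_0\leq\tau_0$, and at $(\{\rho_1(\tau_0)\},\{\tau_0\})$ if $\rho_0>\tau_0$. By \eqref{w},
$$w(\rho^x,\tau^y)=\E[V_o(x,y)].$$
Taking expectations in \eqref{eq} at the root shows that $(\rho^{x^*},\tau^{y^*})$ is the required pair.
\end{proof}

\section{Comparison with the proofs in \cite{Z}}

For Theorem \ref{t2}, the argument in \cite{Z} solves four families of optimal stopping problems and two zero-sum Dynkin games. It then assembles strategies from their solutions and checks deviations in nine cases. Here these steps are replaced by the one-mover case of Proposition \ref{p}, in which the mover simply compares two conditional expectations.

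For Theorem \ref{t1}, the argument in \cite{Z} solves the optimal stopping problem of the remaining player, reduces the game to a Dynkin game, and quotes \cite{Ferenstein} for its equilibrium. The usual recursive scheme for stopping games, as described in \cite{Ramsey}, also begins with the first two of these steps, and then solves the reduced game by a recursion. On the tree only the recursion is left. The optimal stopping problems are the subtrees with a single mover, and they need no separate treatment.

The proof also gives slightly more. In \cite{Z}, the probability space is countably generated and $U^i(s,t)$ is bounded and $\cF_{s\vee t}$-measurable, whereas we use only integrability. Moreover, \eqref{eq} holds at every node, so our plans are subgame perfect in both games. By contrast, the strategies in \cite[Section 3.2]{Z} answer some deviations by minimizing the opponent's payoff, which need not be optimal for the player who answers.

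The finiteness of the tree is essential to our argument, which therefore says nothing about an infinite horizon or about the continuous-time game of \cite{Zc}.

\end{document}
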